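\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\DeclareMathOperator{\K}{K}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of block decay for failure-aware\\ temporal Katz centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Failure-aware temporal Katz centralities are the row sums of the inverse of a
block bidiagonal matrix. For undirected, unweighted networks in which one edge
is removed or restored per time step, Bergermann, Gravili, Simoncini, and Stoll
bound the contribution of each block above the diagonal. Their bound decays
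exponentially in the sum of the distances between consecutively modified edges.

We give a short, self-contained proof of this bound, with the stated rate and
the stated constant. The resolvent identity turns two consecutive resolvents
into one difference, and this difference counts only walks through the modified
edge. A single Chebyshev series therefore accounts for two distances at once.
No low-rank factorization of the product and no decay theorem for the entries
of an inverse is needed.
\end{abstract}

\section{Introduction}

Katz centrality ranks the nodes of a network by a damped count of walks
\cite{katz}. It has been carried over to time-evolving networks by means of
resolvent products and block matrices \cite{grindrod,fenu}, and it ranks edges
when applied to the line graph, see \cite{arrigo} and the references therein.

Bergermann, Gravili, Simoncini, and Stoll \cite{bgss} recently proposed an
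edge-based temporal model in which consecutive layers are coupled by the
difference of their adjacency matrices. Their truncation algorithms are
justified by their main theoretical result \cite[Proposition~4.7]{bgss}, a
decay bound for the blocks of the multiplex resolvent. The only proof known to
us is that of \cite[Appendix~B]{bgss}. It factors each coupling matrix and
rewrites a block as a chain of $2\times2$ matrices between two boundary
factors. The entries of these matrices are then estimated by summing the bound
of Demko, Moss, and Smith \cite{dms} over neighborhoods.

Polynomial approximation is the classical source of decay bounds for matrix
functions \cite{dms,benzigolub}, and it also controls their sensitivity to local
modifications of a network \cite{pozza,schweitzer}. The work closest to our
argument is that of Pozza and Tudisco \cite[Lemmas~5.1 and~5.2]{pozza}. They
observe that the low-degree terms in the expansion of
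$[f(\bm A+\bm W)-f(\bm A)]_{vw}$ cancel, which gives decay in the \emph{sum} of
the distances of $v$ and $w$ from the modification. Lemma~\ref{lem:diff} below
is their argument, written for the resolvent and the Euclidean norm. That the
blocks can be expressed through differences of resolvents is noted in
\cite[after (4.3)]{bgss}, although Appendix~B there does not use this fact. Our
proof combines the two observations.

\subsection{Contributions}
We work in the setting of \cite[Proposition~4.7]{bgss}: undirected, unweighted
layers, one removal or restoration per time step, and a block $(k,\ell)$ with
$k<\ell$.
\begin{itemize}
\item We derive the decay bound from one estimate for a difference of
resolvents, applied at every second time step. The estimate is proved in full.
Removals, restorations, and adjacent or repeated edges are all treated alike.
\item We obtain the constant stated in \cite{bgss}. It contains a power
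$\gamma^{\ell/2}$, with $\gamma\ge4$ defined in Proposition~\ref{prop:main}.
The estimates in \cite[Appendix~B]{bgss} cost one factor $\gamma$ per interior
layer, and the resulting $\gamma^{\ell-k-1}$ is absorbed there into an adjusted
constant. Our argument costs one factor per two layers and gives
$\gamma^{(\ell-k+1)/2}\le\gamma^{\ell/2}$.
\end{itemize}

\subsection{Notation}
We write $\bm e_i$ for the $i$-th coordinate vector and $\bm 1$ for the all-ones
vector. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for
matrices, $\rho(\cdot)$ is the spectral radius, and
$\K(\bm A)=(\bm I-\bm A)^{-1}$. The Chebyshev polynomial $T_j$ of degree $j$ is
defined by $T_j(\cos\theta)=\cos j\theta$. Empty sums are zero, and
$\lambda^\infty=0$ for $0\le\lambda<1$.

\section{The temporal multiplex network model}\label{sec:model}

We recall the model of \cite{bgss}. Let $\mathcal G$ be the line graph of the
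intact network, so that its nodes $1,\dots,N$ are the edges of the network. We
use only that $\mathcal G$ is a simple undirected graph. Its shortest-path
distance is $d$ and its maximum degree is $g_{\max}$. The layers are subgraphs
of $\mathcal G$ with adjacency matrices
$\widetilde{\bm A}_1,\dots,\widetilde{\bm A}_L\in\{0,1\}^{N\times N}$, not all
zero. Given $c_\alpha\in(0,1)$, they are scaled as
\[
\bm A_m=\alpha\widetilde{\bm A}_m,\qquad
\alpha=\frac{c_\alpha}{\max_m\rho(\widetilde{\bm A}_m)},
\]
so that $\|\bm A_m\|_2\le c_\alpha$ and $\|\K(\bm A_m)\|_2\le1/(1-c_\alpha)$.
The Katz vector $\bm c_m=\K(\bm A_m)\bm1=\sum_{j\ge0}\bm A_m^j\bm1$ of layer
$m$ is positive, and $[\bm c_m]_{\max}$ denotes its largest entry.

Between times $m$ and $m+1$, the edge with index $i_m$ is removed or restored:
\begin{equation}\label{eq:W}
\bm W_m=\bm A_{m+1}-\bm A_m
=\pm\bigl(\bm e_{i_m}\bm a_m^\top+\bm a_m\bm e_{i_m}^\top\bigr).
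\end{equation}
Here $\bm a_m$ is column $i_m$ of $\bm A_m$ for a removal, and of $\bm A_{m+1}$
for a restoration. The supra-adjacency matrix is
\[
\bm{\mathcal M}_L=
\begin{bmatrix}
\bm A_1&\bm W_1&&\\
&\bm A_2&\ddots&\\
&&\ddots&\bm W_{L-1}\\
&&&\bm A_L
\end{bmatrix}\in\R^{NL\times NL},
\]
and the temporal Katz centralities are the entries of
$\K(\bm{\mathcal M}_L)\bm1$. We denote the $(k,\ell)$ block of the block upper
triangular matrix $\K(\bm{\mathcal M}_L)$ by $\bm X_{k,\ell}$.

We record the size of $\bm W_m$ in terms of $\beta=1+\alpha g_{\max}$. Since
$\bm a_m\perp\bm e_{i_m}$, we have $\|\bm W_m\|_2=\|\bm a_m\|_2$. Moreover,
$2\|\bm a_m\|_2\le\|\bm a_m\|_2+\|\bm a_m\|_1\le c_\alpha+\alpha g_{\max}\le\beta$.
Hence, by \eqref{eq:W},
\begin{equation}\label{eq:Wnorm}
\|\bm W_m\|_2\le\beta/2
\qquad\text{and}\qquad
\|\bm W_m\bm x\|_2\le\beta\|\bm x\|_\infty\quad\text{for all }\bm x\in\R^N.
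\end{equation}

\section{Decay properties of the multiplex matrix inverse}\label{sec:decay}

Fix $1\le k<\ell\le L$, and let $[a,b]$ be the smallest interval containing the
spectra of $\bm I-\bm A_k,\dots,\bm I-\bm A_\ell$. The constants of \cite{bgss}
are
\[
\lambda=\frac{\sqrt{\frac{1+c_\alpha}{1-c_\alpha}}-1}
{\sqrt{\frac{1+c_\alpha}{1-c_\alpha}}+1}
=\frac{c_\alpha}{1+\sqrt{1-c_\alpha^2}},
\qquad
C=\frac{(1+\sqrt{b/a})^2}{2b}
=\frac12\Bigl(\frac1{\sqrt a}+\frac1{\sqrt b}\Bigr)^2.
\]
Put $r=\max_{k\le m\le\ell}\rho(\bm A_m)\le c_\alpha$ and $s=\sqrt{1-r^2}$. The
spectral radius of a nonnegative matrix is an eigenvalue, so $a=1-r$, while
$b\le1+r$. Therefore
\begin{equation}\label{eq:C}
C\ge\frac{1+s}{s^2}\ge2.
\end{equation}

The proof rests on an estimate for the differences
\begin{equation}\label{eq:Delta}
\bm\Delta_m=\K(\bm A_{m+1})-\K(\bm A_m)=\K(\bm A_m)\bm W_m\K(\bm A_{m+1}),
\end{equation}
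where the second equality follows from
$\bm W_m=(\bm I-\bm A_m)-(\bm I-\bm A_{m+1})$.

\begin{lemma}\label{lem:diff}
Let $k\le m<\ell$ and $p,q\in\{0,1,\dots,\infty\}$. Suppose that the nonzero
columns of $\bm P\in\R^{N\times N}$ have indices at distance at least $p$ from
$i_m$, and that the nonzero entries of $\bm y\in\R^N$ have indices at distance
at least $q$ from $i_m$. Then
\[
\|\bm P\bm\Delta_m\bm y\|_2\le4C\lambda^{p+q}\|\bm P\|_2\|\bm y\|_2.
\]
\end{lemma}

\begin{proof}
We may assume $r>0$, as otherwise $\bm\Delta_m=\bm0$. Let
$\mu=r/(1+s)\le\lambda$. Summing a geometric series gives the Poisson kernel
\[
1+2\sum_{j\ge1}\mu^j\cos j\theta
=\frac{1-\mu^2}{1+\mu^2-2\mu\cos\theta}=\frac{s}{1-r\cos\theta}.
\]
The symmetric matrices $\bm A_m$ and $\bm A_{m+1}$ have eigenvalues of the form
$r\cos\theta$. Hence
\[
\bm\Delta_m=\frac2s\sum_{j\ge1}\mu^j\bm D_j,\qquad
\bm D_j=T_j(\bm A_{m+1}/r)-T_j(\bm A_m/r),\qquad \|\bm D_j\|_2\le2.
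\]
A walk from $v$ to $w$ of length less than $d(v,i_m)+d(i_m,w)$ avoids $i_m$, so
it has the same weight in both layers. Thus
$\bm P(\bm A_{m+1}^j-\bm A_m^j)\bm y=\bm0$ for all $j<p+q$, and by linearity
$\bm P\bm D_j\bm y=\bm0$ for these $j$. The remaining terms give
\[
\|\bm P\bm\Delta_m\bm y\|_2\le\frac{4\mu^{p+q}}{s(1-\mu)}\|\bm P\|_2\|\bm y\|_2.
\]
Finally, $\mu\le1/(1+s)$ and \eqref{eq:C} yield $s(1-\mu)\ge s^2/(1+s)\ge1/C$.
\end{proof}

The main result follows by back substitution, two layers at a time.

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sec:model}, let $1\le k<\ell\le L$,
$\gamma=2(1+\alpha g_{\max})C$, and $\delta_m=\max\{d(i_m,i_{m+1})-1,0\}$. Then
\begin{equation}\label{eq:main}
\|\bm X_{k,\ell}\bm1\|_2\le
\frac{\gamma^{(\ell-k+1)/2}}{1-c_\alpha}\,[\bm c_\ell]_{\max}\,
\lambda^{\sum_{m=k}^{\ell-2}\delta_m}.
\end{equation}
In particular, the bound of \cite[Proposition~4.7]{bgss} holds:
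\begin{equation}\label{eq:original}
\|\bm X_{k,\ell}\bm1\|_2\le\bar C\lambda^{\sum_{m=k}^{\ell-2}(d(i_m,i_{m+1})-1)},
\qquad
\bar C=\frac{\bigl(2(1+\alpha g_{\max})C\bigr)^{\ell/2}}{1-c_\alpha}
[\bm c_\ell]_{\max}.
\end{equation}
\end{proposition}

\begin{proof}
For $k\le m<\ell$ let $\bm y_m=\bm W_m\bm X_{m+1,\ell}\bm1$. The block rows of
$(\bm I-\bm{\mathcal M}_L)\K(\bm{\mathcal M}_L)=\bm I$ give
$\bm X_{\ell,\ell}\bm1=\bm c_\ell$ and $\bm X_{m,\ell}\bm1=\K(\bm A_m)\bm y_m$.
Using the latter twice, together with \eqref{eq:Delta}, we get
\[
\bm X_{m,\ell}\bm1=\bm\Delta_m\bm y_{m+1},\qquad k\le m\le\ell-2.
\]
By \eqref{eq:W}, the nonzero entries of $\bm y_{m+1}$ lie at $i_{m+1}$ and its
neighbors, hence at distance at least $\delta_m$ from $i_m$. Likewise, the
nonzero columns of $\bm W_{m-1}$ lie at distance at least $\delta_{m-1}$ from
$i_m$. Since $4C\cdot\beta/2=\gamma$, Lemma~\ref{lem:diff} and \eqref{eq:Wnorm}
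give
\begin{equation}\label{eq:step}
\|\bm y_{m-1}\|_2=\|\bm W_{m-1}\bm\Delta_m\bm y_{m+1}\|_2
\le\gamma\lambda^{\delta_{m-1}+\delta_m}\|\bm y_{m+1}\|_2,
\qquad k<m\le\ell-2.
\end{equation}
Start from
$\|\bm y_{\ell-1}\|_2=\|\bm W_{\ell-1}\bm c_\ell\|_2\le\beta[\bm c_\ell]_{\max}$
and iterate \eqref{eq:step} until the index reaches $h\in\{k,k+1\}$:
\[
\|\bm y_h\|_2\le\beta\,\gamma^{(\ell-1-h)/2}\,[\bm c_\ell]_{\max}\,
\lambda^{\sum_{m=h}^{\ell-2}\delta_m}.
\]
If $h=k$, we finish with
$\|\bm X_{k,\ell}\bm1\|_2\le\|\bm y_k\|_2/(1-c_\alpha)$. If $h=k+1$, the lemma
with $\bm P=\bm I$ and $p=0$ gives
$\|\bm X_{k,\ell}\bm1\|_2\le4C\lambda^{\delta_k}\|\bm y_{k+1}\|_2$. By
\eqref{eq:C} we have $\gamma\ge4\beta\ge4$, so $\beta\le\gamma$ and
$4C\beta=2\gamma\le\gamma^{3/2}$. This proves \eqref{eq:main} in both cases.
The bound \eqref{eq:original} follows because $k\ge1$, $\gamma\ge1$, and
$\lambda<1$.
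\end{proof}

\begin{remark}
Three conventions deserve comment.
(i) The statement in \cite{bgss} describes $[a,b]$ through the spectra of
$\bm A_m$. We read this as $\bm I-\bm A_m$, the positive definite matrices for
which $C$ is defined there. If one prefers $[a,b]=[1-c_\alpha,1+c_\alpha]$, the
proof is unchanged with $r=c_\alpha$.
(ii) The condition $k<\ell$ is also assumed in \cite[Appendix~B]{bgss}. It is
needed, since $\|\bm X_{\ell,\ell}\bm1\|_2\ge\sqrt N$.
(iii) Distances were taken in $\mathcal G$. As Lemma~\ref{lem:diff} involves
only walks in layers $m$ and $m+1$, the same proof allows $d(i_m,i_{m+1})$ to be
taken in the union of layers $m$, $m+1$, and $m+2$, where it may be larger.
\end{remark}

\begin{remark}
The argument also covers the simultaneous modifications discussed in
\cite[Remark~4.8]{bgss}. Instead of \eqref{eq:W}, suppose that $\bm A_m$ and
$\bm A_{m+1}$ agree outside the rows and columns indexed by a nonempty set
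$S_m$. Lemma~\ref{lem:diff} and its proof hold with $S_m$ in place of $i_m$. We
have $\|\bm W_m\|_2\le2$, and the nonzero rows and columns of $\bm W_m$ belong
to the at most $|S_m|(1+g_{\max})$ nodes within distance one of $S_m$. Hence
$\|\bm y_{\ell-1}\|_2\le2\sqrt{|S_{\ell-1}|(1+g_{\max})}\,[\bm c_\ell]_{\max}$,
and \eqref{eq:step} holds with $8C$ in place of $\gamma$ and with
$\delta_m=\max\{d(S_m,S_{m+1})-1,0\}$. The same iteration yields
\[
\|\bm X_{k,\ell}\bm1\|_2\le
\frac{(8C)^{(\ell-k)/2}}{1-c_\alpha}\sqrt{|S_{\ell-1}|(1+g_{\max})}\,
[\bm c_\ell]_{\max}\,\lambda^{\sum_{m=k}^{\ell-2}\delta_m}.
\]
\end{remark}

\begin{example}
For four layers and single modifications, as in \cite[Example~4.9]{bgss}, the
corner block satisfies
\[
\bm X_{1,4}\bm1
=\K(\bm A_1)\,\bm W_1\bigl(\K(\bm A_3)-\K(\bm A_2)\bigr)\bm W_3\,\bm c_4 .
\]
A walk that contributes to the difference starts within distance one of $i_1$,
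visits $i_2$, and ends within distance one of $i_3$. One application of
Lemma~\ref{lem:diff} thus produces both distances:
\[
\|\bm X_{1,4}\bm1\|_2\le\frac{\beta\gamma}{1-c_\alpha}\,[\bm c_4]_{\max}\,
\lambda^{d(i_1,i_2)+d(i_2,i_3)-2}.
\]
\end{example}

\section{Conclusions}

In the failure-aware model, the coupling between two layers is their
difference. Two steps of back substitution therefore amount to one difference
of resolvents, in which all walks that miss the modified edge cancel. The decay
bound of \cite{bgss} for the blocks above the diagonal follows from this
cancellation and the tail of a geometric series. The same pairing of layers
yields the exponent $\ell/2$ in its constant.

\begin{thebibliography}{9}

\bibitem{arrigo}
F.~Arrigo, N.~Deniskin, A.~Filippo, and F.~Zigliotto,
\emph{Efficient edge centrality measures based on matrix functions of the line
graph}, preprint, arXiv:2612.43450.

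\bibitem{benzigolub}
M.~Benzi and G.~H. Golub,
\emph{Bounds for the entries of matrix functions with applications to
preconditioning}, BIT, 39 (1999), pp.~417--438.

\bibitem{bgss}
K.~Bergermann, F.~Gravili, V.~Simoncini, and M.~Stoll,
\emph{Edge-based Katz centralities for spatio-temporal multiplex networks},
preprint, arXiv:2609.24638, 2026.

\bibitem{dms}
S.~Demko, W.~F. Moss, and P.~W. Smith,
\emph{Decay rates for inverses of band matrices},
Math. Comp., 43 (1984), pp.~491--499.

\bibitem{fenu}
C.~Fenu and D.~J. Higham,
\emph{Block matrix formulations for evolving networks},
SIAM J. Matrix Anal. Appl., 38 (2017), pp.~343--360.

\bibitem{grindrod}
P.~Grindrod, M.~C. Parsons, D.~J. Higham, and E.~Estrada,
\emph{Communicability across evolving networks},
Phys. Rev. E, 83 (2011), 046120.

\bibitem{katz}
L.~Katz,
\emph{A new status index derived from sociometric analysis},
Psychometrika, 18 (1953), pp.~39--43.

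\bibitem{pozza}
S.~Pozza and F.~Tudisco,
\emph{On the stability of network indices defined by means of matrix functions},
SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1521--1546; arXiv:1709.05132.

\bibitem{schweitzer}
M.~Schweitzer,
\emph{Sensitivity of matrix function based network communicability measures:
Computational methods and a priori bounds},
SIAM J. Matrix Anal. Appl., 44 (2023); arXiv:2303.01339.

\end{thebibliography}

\end{document}
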